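# A SHORT PROOF OF THE STATIONARY FLOW COMPARISON FOR ROUND-TRIP MONTE CARLO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A round-trip sampler can accept almost every proposal and still rarely move between regions. The main theorem on Neural Non-Equilibrium Hamiltonian Monte Carlo (NHMC) compares its accepted flow with that of an ideal data-augmentation chain. The difference is at most the mean conditional total variation, which is at most $\sqrt D$, where $D$ is the Kullback–Leibler divergence between the path laws. We prove this theorem in full by integrating two pointwise inequalities. The first comes from subtracting the ideal density inside the Metropolis minimum. The second comes from refactoring the product of the two path densities and applying $\log z\le z-1$. Neither Pinsker's inequality, the entropy chain rule, nor a comparison of marginals is needed, and the argument improves $\sqrt D$ to $\sqrt{1-e^{-D}}$. The work identity and reversibility are proved in the same coordinates.

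## 1 INTRODUCTION

A Metropolis correction makes a sampler exact, but does not ensure that probability moves between separated regions. Tempered transitions address this problem with an outgoing path, a returning path, and a single acceptance test (Neal, 1996). Recent samplers use this design with diffusion paths (Chen et al., 2026) or learned Hamiltonian paths (Anonymous, 2027; Qian, 2026). When the returning path has exactly the right conditional law, the update reduces to data augmentation (Tanner & Wong, 1987).

Anonymous (2027, Theorem 3) quantifies the departure from this ideal case. The mismatch is a conditional total variation (TV) distance, averaged over the intermediate configuration of the *reverse* process. The Kullback–Leibler (KL) divergence used in training averages over the *forward* process. Their proof, the only one we know, connects the two averages in several steps. It splits the divergence by the chain rule and applies Pinsker's inequality to the conditionals. It then changes the averaging measure, applies Pinsker's inequality to the marginals, and recombines the two errors.

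General comparisons of conditional and joint laws offer a shortcut, but lose a constant. For example, the conditional Hellinger bound of Foster & Rakhlin (2023, Lemma A.5) leads to $2\sqrt D$ in place of $\sqrt D$; see also Chen et al. (2022, Lemma A.4). The related adapted Pinsker inequality of Beiglböck & Zona (2025, Theorem 1.2) again rests on the chain rule and Pinsker's inequality.

We avoid the change of measure altogether. The starting point is the classical proof of the Bretagnolle–Huber inequality, which splits a likelihood ratio into a maximum and a minimum (Bretagnolle & Huber, 1979; see Bröcker, 2009, who follows Vapnik, 1998). Our addition is to split only the conditional densities and to move one normalizing factor from the maximum to the minimum. The forward marginal then integrates to one, leaving exactly the required average under the reverse marginal.

Sections 2 and 3 state the three main-text theorems of Anonymous (2027), with their original numbers. Appendices A and B prove them without using any result from that paper or any divergence inequality from the literature. Appendix C is a separate refinement of the constant.

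## 2 Path Laws and Recorded Work

Let $(\mathsf X,\mu)$ and $(\mathsf A,m)$ be $\sigma$-finite spaces of configurations and records. The target density is $\pi=\gamma/Z$, with $0<Z<\infty$, and $q_0$ is a reference probability density. Learned parameters are fixed and omitted from the notation.

### 2.1 Forward and reverse densities

A path construction consists of jointly measurable probability densities $f(a\mid u)$ and $r(b\mid x)$ on $\mathsf A$, together with a bimeasurable bijection

$$\Psi:(u,a)\longmapsto(x,b)$$

of $\mathsf X\times\mathsf A$ that preserves $\mu\otimes m$. Here $u$ is the intermediate configuration, $x=x(u,a)$ is the endpoint, and $a,b$ are the forward and reverse records. Appendix A.1 verifies that NHMC has this form. Define

$$Q(u,a)=q_0(u)f(a\mid u),\qquad P(u,a)=\pi(x)\,r(b\mid x),\quad (x,b)=\Psi(u,a). \tag{1}$$

Because $\Psi$ preserves measure, $P$ is the density of $\Psi^{-1}(x,b)$ when $x\sim\pi$ and $b\sim r(\cdot\mid x)$. In particular, the endpoint has law $\pi$ under $P$.

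### 2.2 Work and divergence

The recorded work, free energy, and path divergence are

$$W=\log\frac{q_0(u)f(a\mid u)}{\gamma(x)r(b\mid x)},\qquad \Delta F=-\log Z,\qquad D=\mathbb E_Q\log\frac QP .$$

**Theorem 1** (Work identity). *Suppose $P$ and $Q$ are positive and finite on a common set and vanish elsewhere. On that set,*

$$\log(Q/P)=W-\Delta F,\qquad P/Q=e^{-W}/Z .$$

*Moreover $\mathbb E_Q[e^{-W}]=Z$. For independent paths from $Q$ and every $\pi$-integrable $O$,*

$$\frac{\sum_{i\le n}e^{-W_i}O(x_i)}{\sum_{i\le n}e^{-W_i}}\longrightarrow\mathbb E_\pi[O]\quad\text{almost surely.}$$

This is the identity of Jarzynski (1997) and Crooks (1999) in the present notation. Its usual proof by substitution is included in Appendix A.2.

## 3 Round Trips and the Flow Comparison

### 3.1 The Metropolis update

From the current state $x$, sample $b\sim r(\cdot\mid x)$ and set $(u,a)=\Psi^{-1}(x,b)$. Then sample $a'\sim f(\cdot\mid u)$ and set $(y,b')=\Psi(u,a')$. The kernel $K$ moves to $y$ with probability

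$$\alpha=1\wedge\frac{\gamma(y)r(b'\mid y)f(a\mid u)}{\gamma(x)r(b\mid x)f(a'\mid u)}=1\wedge\frac{P(u,a')f(a\mid u)}{P(u,a)f(a'\mid u)}, \tag{2}$$

and otherwise stays at $x$. Any convention may be used when the denominator vanishes. When both work values are finite, $q_0(u)$ cancels from their difference and $\alpha=1\wedge e^{W(u,a)-W(u,a')}$.

**Theorem 2** (Reversibility). *The kernel $K$ satisfies detailed balance with respect to $\pi$.*

Appendix A.3 obtains this from one symmetric density, which also gives the flow formula below.

### 3.2 Accepted and ideal flow

Put $\rho(u)=\int P(u,a)\,m(da)$. Define $h(a\mid u)=P(u,a)/\rho(u)$ where $0<\rho(u)<\infty$, and $h=f$ elsewhere. Then $P=\rho h$ almost everywhere. The conditional mismatch is

$$\delta(u)=\frac12\int|f(a\mid u)-h(a\mid u)|\,m(da).$$

For a measurable partition $\{A_k\}$ of $\mathsf X$, let $C_k(u)=\{a:x(u,a)\in A_k\}$. We abbreviate $f(a\mid u),h(a\mid u)$ to $f,h$, and a prime denotes evaluation at $a'$. The accepted and ideal flows are

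$$F_{k\ell}=\int_{A_k}\pi(x)K(x,A_\ell)\,\mu(dx),\qquad \Omega_{k\ell}=\mathbb E_\rho\iint_{C_k\times C_\ell}hh'\,m(da)\,m(da').$$

**Theorem 3** (Flow comparison). *For $k\ne\ell$,*

$$F_{k\ell}=\mathbb E_\rho\iint_{C_k\times C_\ell}\min\{hf',fh'\}\,m(da)\,m(da') \tag{3}$$

*and*

$$|F_{k\ell}-\Omega_{k\ell}|\le\mathbb E_\rho[\delta]. \tag{4}$$

*If $D<\infty$, then also*

$$\mathbb E_\rho[\delta]\le\sqrt{\mathbb E_\rho[\delta^2]}\le\sqrt{1-e^{-D}}\le\sqrt D. \tag{5}$$

No common-support assumption is made. The original theorem consists of (3), (4), and the comparison of the two outer terms in (5). The middle terms come from the proof in Appendix B at no extra cost.

## 4 Two-Point Examples

Two examples show that each of the two estimates in the proof is sharp. Take $\mathsf X=\mathsf A=\{0,1\}$ with counting measure, $\Psi(u,a)=(a,u)$, and $A_k=\{k\}$. Let $\pi=(1-\varepsilon,\varepsilon)$ with $0<\varepsilon<1$, and let $q_0=f(\cdot\mid u)=(1,0)$.

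### 4.1 The flow bound

Choose $r(b\mid x)=q_0(b)$. Then $\rho=q_0$ and $h(\cdot\mid0)=\pi$, so

$$F_{01}=0,\qquad \Omega_{01}=\varepsilon(1-\varepsilon),\qquad \mathbb E_\rho[\delta]=\varepsilon .$$

Letting $\varepsilon\to0$ shows that the constant in (4) cannot be lowered.

### 4.2 The divergence bound

Choose instead $r(b\mid x)=\mathbf 1\{b=x\}$. Then $\rho=\pi$, $\delta(u)=u$, and $D=-\log(1-\varepsilon)$. Hence $\mathbb E_\rho[\delta^2]=1-e^{-D}$, so the middle inequality in (5) is attained at every finite positive value of $D$.

## 5 Discussion and Conclusion

The main simplification is in (5). The original argument bounds a conditional error and a marginal error separately, using Pinsker's inequality for each. Here one factorization replaces both estimates, the chain rule that separates them, and the step that recombines them. The only inequalities required are $\log z\le z-1$ and the nonnegativity of a variance.

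The other savings are smaller. One subtraction gives both sides of (4), replacing a common-subdensity argument and a separate upper estimate. Detailed balance uses the same record-swap symmetry as the original proof, but in the coordinates $(u,a,a')$ it needs no auxiliary involution and shares its calculation with (3).

## AI Use Statement

This paper was written by a language model. The proofs have not been formally verified.

## A Path Densities and Detailed Balance

### A.1 Hamiltonian Paths

An NHMC stage applies a measure-preserving bijection $\Phi_t(x_t,p_t)=(x_{t+1},\bar p_{t+1})$ and stores $-\bar p_{t+1}$ as its reverse momentum. It may first apply a measure-preserving bijection of $\mathsf X$, selected by a discrete label $s_t$ that is paired bijectively with a reverse label $s_t^\dagger$. The stage

$$(x_t,s_t,p_t)\longmapsto(x_{t+1},s_t^\dagger,-\bar p_{t+1})$$

is therefore a measure-preserving bijection, with counting measure on labels. Extend it by the identity on the other stages' records and compose over $t$ to obtain $\Psi$. The densities $f$ and $r$ are the products of the forward and reverse stage densities. Each integrates to one, as is seen by integrating out its draws from last to first.

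### A.2 Proof of Theorem 1

By (1), $e^{-W}Q=ZP$ on the common support, which gives both ratio identities. Since the endpoint has law $\pi$ under $P$,

$$\mathbb E_Q[e^{-W}O(x)]=Z\,\mathbb E_\pi[O]$$

for every $\pi$-integrable $O$, including $O=1$. Apply the strong law to the numerator and denominator of the estimator. □

### A.3 Proof of Theorem 2 and the Flow Formula

If $x\sim\pi$, the triple $(u,a,a')$ has density $P(u,a)f(a'\mid u)$. Multiplying by (2) gives the density of accepted triples,

$$\min\{P(u,a)f(a'\mid u),\,P(u,a')f(a\mid u)\}=\rho\min\{hf',fh'\}\quad\text{a.e.} \tag{6}$$

This is the familiar symmetric form of a Metropolis flow (Tierney, 1998). Exchanging $a$ and $a'$ leaves it unchanged and exchanges the old and new endpoints. On rejection the old and new states coincide. Their joint law is thus symmetric, which proves Theorem 2.

For $k\ne\ell$, a move from $A_k$ to $A_\ell$ is exactly an accepted triple with $(a,a')\in C_k(u)\times C_\ell(u)$. Integrating (6) over this set proves (3). □

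## B Proof of the Flow Comparison

Write $v=f-h$ and $v_\pm=\max\{\pm v,0\}$. At each $u$ we have $\int v\,dm=0$, so

$$\int v_+\,dm=\int v_-\,dm=\delta. \tag{7}$$

### B.1 Conditional mismatch controls the flow

*Proof of (4).* Since $\min\{hf',fh'\}-hh'=\min\{hv',vh'\}$,

$$-(hv'_-+v_-h')\;\le\;\min\{hf',fh'\}-hh'\;\le\;hv'_+ .$$

Fix $u$ and integrate over $C_k\times C_\ell$. By (7), the right side contributes at most $\delta$. The left side contributes at least $-\int_{C_\ell}v_-\,dm-\int_{C_k}v_-\,dm$, which is at least $-\delta$ because the two sets are disjoint. Average over $\rho$ and use (3). □

### B.2 Path divergence controls the mismatch

*Proof of (5).* Define two functions of $(u,a)$:

$$M=\frac{q_0\max\{f,h\}}{1+\delta},\qquad N=\rho\,(1+\delta)\min\{f,h\}.$$

By (7), $\max\{f,h\}=h+v_+$ and $\min\{f,h\}=h-v_-$ have $m$-integrals $1+\delta$ and $1-\delta$. Hence, with integrals taken against $\mu\otimes m$,

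$$MN=QP\ \text{ a.e.},\qquad \int M=1,\qquad \int N=1-\mathbb E_\rho[\delta^2].$$

As $D<\infty$, we have $P>0$, and therefore $M,N>0$, $Q$-almost surely. Applying $\log z\le z-1$ twice gives

$$D+\log\frac PQ=\log\frac MQ+\log\frac{e^DN}{Q}\le\frac{M+e^DN}{Q}-2 .$$

The left side has mean zero under $Q$. Taking expectations yields

$$0\le 1+e^D\bigl(1-\mathbb E_\rho[\delta^2]\bigr)-2 .$$

Thus $(\mathbb E_\rho[\delta])^2\le\mathbb E_\rho[\delta^2]\le1-e^{-D}\le D$. This completes the proof of Theorem 3. □

## C The Optimal Constant for the Mean Mismatch

This appendix is not used above. It shows that a longer argument, which does use the chain rule, gives the best constant in front of $\sqrt D$. Its ingredients are the textbook two-point proof of Pinsker's inequality and the Jensen step behind the Gibbs variational principle.

**Proposition 1** (Optimal constant). *If $D<\infty$, then $\mathbb E_\rho[\delta]\le\sqrt{D/2}$. The factor $1/2$ cannot be reduced.*

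*Proof.* Let $L(t)=2t^2$ on $[0,\frac12]$ and $L(t)=\frac12-\log(2-2t)$ on $[\frac12,1]$. Since $L'(t)\ge4t$, we have $L(t)\ge2t^2$. The function $e^{-L}$ is concave: it equals the concave function $e^{-2t^2}$ on $[0,\frac12]$ and then continues along its tangent line.

Fix $u$, and put $\kappa(u)=\int f\log(f/h)\,dm$ and $s=\int_{\{f<h\}}f\,dm$. Jensen's inequality on $\{f<h\}$ and on its complement gives

$$\kappa\ge s\log\frac{s}{s+\delta}+(1-s)\log\frac{1-s}{1-s-\delta}=\int_0^\delta\frac{t\,dt}{(s+t)(1-s-t)}\ge L(\delta).$$

The last step holds because the denominator is always at most $\frac14$, and is at most $t(1-t)$ when $t\ge\frac12$.

The factorizations $Q=q_0f$ and $P=\rho h$ give $D=\mathbb E_{q_0}[\log(q_0/\rho)+\kappa]$. Two further applications of Jensen's inequality now yield

$$e^{-D}\le\mathbb E_\rho[e^{-\kappa}]\le\mathbb E_\rho[e^{-L(\delta)}]\le e^{-L(\mathbb E_\rho[\delta])}\le e^{-2(\mathbb E_\rho[\delta])^2}.$$

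For optimality, modify the example of Section 4.1 by taking $\pi=(\frac12,\frac12)$ and $f(\cdot\mid u)=(\frac12+\varepsilon,\frac12-\varepsilon)$. Then $\mathbb E_\rho[\delta]=\varepsilon$ and $D=2\varepsilon^2+O(\varepsilon^4)$ as $\varepsilon\to0$. □
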